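# The optimal eigenvalue decay for an algebraic Riccati equation in the noncoercive case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the nonnegative solution of $A^*P+PA+P\Gamma P=C^*C$ in an infinite-dimensional Hilbert space. Here $\Gamma$ is bounded and coercive, $C$ is compact, and $A$ is $m$-accretive, possibly noncoercive, with numerical range in a given sector. For every $C$ and $n$ we determine, up to absolute constants, the largest possible $n$-th eigenvalue of $P$. The result is uniform in the angle of the sector, up to and including the half-plane. It follows that the known Hilbert–Schmidt estimate is optimal for accretive operators, while for narrower sectors it extends to every Schatten class, with a constant whose order in the angle we find. For $C$ of rank one, a series test describes the decay that a single operator $A$ can produce. In the self-adjoint case the worst rate is attained by the heat equation with a Hardy potential in $\mathbb R^N$.

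## 1 Introduction

Consider the system $y'+Ay=B_1w+B_2u$ in a Hilbert space $H$, with disturbance $w$, control $u$ and observation $Cy$. The $H^\infty$ state feedback of level $\gamma$ is sought in the form $u=-B_2^*Py$, where
$$A^*P+PA+P\Gamma P=C^*C,\qquad \Gamma=B_2B_2^*-\gamma^{-2}B_1B_1^*.\tag{1.1}$$
In computations $P$ is replaced by an operator of finite rank. The least error possible with rank $n-1$ is the $n$-th eigenvalue $\lambda_n(P)$.

Marinoschi [11] treats (1.1) in the space of Hilbert–Schmidt operators. Her Theorem 3.1 concerns the noncoercive case $A\ge0$, $\Gamma\ge g_0I$, and rests on the estimate
$$\|P\|_{H.S.}\le g_0^{-1/2}\|C\|_{H.S.},\tag{1.2}$$
in which $A$ does not appear. The sequel [12] measures the error of a truncated feedback by the tail of $\sum\lambda_n(P)^2$. Our purpose is to find how far (1.2) can be improved.

In [11], $\Gamma$ is also required to be Hilbert–Schmidt. This is incompatible with coercivity in infinite dimension, so we drop it. We assume throughout that $H$ is complex, separable and infinite-dimensional, and that
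$$\Gamma=\Gamma^*\in L(H),\quad \Gamma\ge g_0I,\quad g_0>0,\qquad C\ne0\text{ is compact},\qquad A\in\mathcal A_\alpha.\tag{1.3}$$
Here $0\le\alpha\le1$, and $\mathcal A_\alpha$ is the class of $m$-accretive operators with numerical range in the closed sector
$$|\arg z|\le\theta:=(1-\alpha)\pi/2.$$
Thus $\mathcal A_0$ consists of all $m$-accretive operators, and $\mathcal A_1$ of the nonnegative self-adjoint ones.

Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $C$, and set
$$\ell_\alpha(k)=k^{-1/2}(1+\alpha k)^{1/4}e^{-\pi\sqrt{\alpha k}}.$$
This sequence decreases to zero. Let $\mu_n$ be the $n$-th largest of the products $\sigma_r\ell_\alpha(k)$, $r,k\ge1$. Our main result is that, with an absolute constant $K$,
$$K^{-1}\mu_n\le\sup_{A\in\mathcal A_\alpha,\ \Gamma\ge g_0I}\sqrt{g_0}\,\lambda_n(P)\le K\mu_n\qquad\text{for all }C,\ \alpha,\ n.\tag{1.4}$$
For $C$ of rank one, the worst rate is therefore $n^{-1/4}e^{-\pi\sqrt n}$ over self-adjoint $A$ and $n^{-1/2}$ over accretive $A$. For intermediate angles, the root-exponential decay sets in at $n\approx1/\alpha$.

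Sufficient conditions for Hilbert–Schmidt or nuclear feedback operators were given in [4]. Upper bounds of the form $Me^{-c\sqrt n}$ are known for stable analytic systems with finitely many outputs [8, 15], and on finite horizons [18]. They come from the linear Lyapunov equation, which under (1.3) may have no bounded solution. For matrices, the Zolotarev bounds of [2] were applied to Riccati equations in [13, 17], with rates that deteriorate with the conditioning of $A$.

If $A=A^*\geq 0$ is bounded and $\Gamma=I$, then $P=(A^2+C^*C)^{1/2}-A$. In this case rational approximation gives root-exponential bounds depending on $\|A\|$ (see [1, Theorem 4.5]), and Ricard's inequality [16] gives Schatten estimates of every order. To our knowledge, (1.4) is new even in this case.

The lower bound in (1.4) is specific to the noncoercive problem, since a spectral gap makes the decay strictly faster (Remark 2.2). The upper bound is obtained by eliminating $A$ from the equation with the help of the imaginary powers of $P$.

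After the preliminaries, the two halves of (1.4) are proved in Theorems 2.1 and 3.3. Corollary 3.4 gives the Schatten estimates. Theorem 4.1 gives, for $C$ of rank one, the optimal weighted form of (1.2). An example with a Hardy potential closes the paper. We do not optimize the absolute constants, and we do not treat noncoercive $\Gamma$.

### 1.1 Preliminaries

The letter $K$ denotes positive absolute constants, which may change from line to line. A solution of (1.1) is an operator $P=P^*\ge0$ in $L(H)$ such that
$$(Ay,Pv)+(Py,Av)+(\Gamma Py,Pv)=(Cy,Cv),\qquad y,v\in D(A).$$
We define $\lambda_n(P)$ by the max–min formula, so that compactness need not be known in advance.

**Lemma 1.1.** *Under (1.3), equation (1.1) has exactly one solution, and*
$$(Py_0,y_0)=\min_u\int_0^\infty\big(\|Cy\|^2+(\Gamma^{-1}u,u)\big)dt,\qquad y'+Ay=u,\quad y(0)=y_0.$$

**Proof.** The feedback $u=-y$ has finite cost for every $y_0$, and this implies that a solution exists [5, Section 6.2]. Let $P$ be any solution, and let $J_t(u)$ be the cost on $(0,t)$. Differentiation for smooth data, followed by a density argument, gives
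$$(Py(t),y(t))+J_t(u)=(Py_0,y_0)+\int_0^t\|\Gamma^{-1/2}u+\Gamma^{1/2}Py\|^2ds.$$
Hence the feedback $u=-\Gamma Py$ has cost at most $(Py_0,y_0)$.

Conversely, let $J_\infty(u)<\infty$. Then $\|y(t)\|^2\le M(1+t)$ for some $M$. With $\phi(t)=\int_0^t\|Py\|^2ds$, we have
$$\tfrac12g_0\phi(t)-2J_\infty(u)\le(Py(t),y(t))\le\big(M(1+t)\phi'(t)\big)^{1/2}.$$
If $\phi$ were unbounded, then $\phi'/\phi^2\ge c/(1+t)$ for large $t$, with $c>0$. This is impossible, because $\phi'/\phi^2$ is integrable at infinity. So $\phi$ is bounded and $\liminf(1+t)\phi'(t)=0$. Therefore $\liminf(Py(t),y(t))=0$, and $J_\infty(u)\ge(Py_0,y_0)$. $\square$

Consequently, $P=P(A,\Gamma,C)$ increases with $C^*C$ and decreases with $\Gamma$. Moreover,
$$P(A,g_0I,C)=g_0^{-1/2}P(g_0^{-1/2}A,I,C),\qquad P(\sigma A,I,\sigma C)=\sigma P(A,I,C)\quad(\sigma>0).\tag{1.5}$$
**In all proofs below we may therefore take $\Gamma=I$ and $g_0=1$.**

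**Lemma 1.2.** *Let $A_k$ be $m$-accretive, with $e^{-tA_k^*}\to e^{-tA^*}$ strongly for every $t\ge0$. The corresponding solutions satisfy $\lambda_n(P)\le\liminf_k\lambda_n(P_k)$.*

**Proof.** The feedback $u=-y$ shows that the $P_k$ are uniformly bounded. For fixed $y_0$, the optimal controls are thus bounded in $L^2$. Along any subsequence on which they converge weakly to some $u$, the states converge weakly, at each time, to the state driven by $u$. Weak lower semicontinuity and Fatou's lemma give $(Py_0,y_0)\le\liminf(P_ky_0,y_0)$.

On a fixed $n$-dimensional subspace, every subsequence of the forms of $P_k$ has a convergent subsequence, whose limit dominates the form of $P$. The max–min formula completes the proof. $\square$

The lemma applies to the Yosida approximations $A_k=A(I+A/k)^{-1}$. They belong to $\mathcal A_\alpha$, because $(A_kx,x)=(Ay,y)+\|Ay\|^2/k$ for $x=y+Ay/k$. So it suffices to prove upper bounds for bounded $A$.

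For bounded $A$, the operator $P$ is compact. Indeed, a weakly null Weyl sequence $v_k$ at a point $p>0$ of its essential spectrum would give $p^2\le\|Cv_k\|^2+o(1)\to0$. We denote the positive eigenvalues of $P$ by $p_1\ge p_2\ge\dots$ and corresponding orthonormal eigenvectors by $e_j$. Testing (1.1) with $e_j$ gives
$$p_j\le\|Ce_j\|.\tag{1.6}$$

Next, let $X=L^2(\mathbb R,\operatorname{sech}(\pi\xi)d\xi)$ and $\varphi_s(\xi)=e^{is\xi}$. We write $\varphi\otimes\varphi$ for the operator $x\mapsto(x,\varphi)\varphi$. Recall that
$$\int_{\mathbb R}e^{iz\xi}\operatorname{sech}(\pi\xi)\,d\xi=\operatorname{sech}(z/2),\qquad|\operatorname{Im}z|<\pi.\tag{1.7}$$
By a *product of degree $m$* we mean a function
$$b(s)=\prod_{k=1}^m\Big|\tanh\frac{s-s_k}2\Big|,\qquad s_k\in\mathbb R.$$
For distinct $s_k$, the Gram matrix $G_{jk}=\operatorname{sech}((s_j-s_k)/2)$ of the $\varphi_{s_k}$ is a normalized Cauchy matrix in the variables $e^{s_k}$. Cauchy's formulas for its determinant and inverse give
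$$\operatorname{dist}_X\big(\varphi_s,\operatorname{span}\{\varphi_{s_k}\}\big)=b(s),\qquad |(G^{-1})_{jk}|=\frac{G_{jk}}{\delta_j\delta_k},\qquad\delta_k:=\prod_{j\ne k}\Big|\tanh\frac{s_k-s_j}2\Big|.\tag{1.8}$$

The next two lemmas follow Ganelius's method of discretizing a Green potential [7]. For fixed $\alpha$, Lemma 1.4 is his. We give proofs because we need uniformity in $\alpha$.

Let $\rho\ge0$ be 1-Lipschitz on $\mathbb R$, with $\{\rho>0\}$ a bounded interval, and let $N(s)=\int_{-\infty}^s\rho$. For $\tau\in(0,1)$ with $N(\infty)-\tau\notin\mathbb Z$, put
$$S_\tau=\{s:\ N(s)-\tau\in\mathbb Z\}.$$
Any interval $J$ contains at most $1+\int_J\rho$ points of $S_\tau$.

**Lemma 1.3.** *The product with simple zeros at the points $s_k$ of $S_\tau$ satisfies*
$$b(s)\le Ke^{-\pi^2\rho(s)/2}\ \text{ on }\mathbb R,\qquad\delta_k\ge K^{-1}\rho(s_k)e^{-\pi^2\rho(s_k)/2}\ \text{ if }\rho(s_k)>2.$$

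**Proof.** Since $b\le1$, we need only consider $s\notin S_\tau$ with $\rho(s)>2$. Put $g(u)=\log\coth(|u|/2)$ and $\psi(x)=\lfloor x\rfloor-x+\frac12$. Then
$$g'(u)=-\frac1{\sinh u},\qquad\int g=\frac{\pi^2}2,\qquad\int|u|g(u)\,du<\infty.$$
The distributional derivative of $\psi(N-\tau)$ is the counting measure of $S_\tau$ minus $\rho$. Integrating by parts and using the Lipschitz condition, we get
$$-\log b(s)=\frac{\pi^2}2\rho(s)+\mathrm{p.v.}\!\int\frac{\psi(a+x(u))}{\sinh u}\,du+O(1),$$
where $a=N(s)-\tau$ and $x(u)=N(s+u)-N(s)$.

The region $|u|>1$ contributes $O(1)$. For $|u|\le1$ we have $x'(u)\ge1$ and $|ux'(u)-x(u)|\le u^2/2$, so that $1/\sinh u=x'(u)/x(u)+O(1)$. We take $x$ as the new variable. The region $|x|>1/2$ contributes $O(1)$, because $\psi$ has a bounded primitive. With $d=\operatorname{dist}(a,\mathbb Z)$, what remains is
$$\int_0^{1/2}\frac{\psi(a+x)-\psi(a-x)}x\,dx=\int_0^{1/2}\frac{\mathbf 1_{\{x>d\}}-2x}x\,dx=\log\frac1{2d}-1.$$
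Hence $b(s)e^{\pi^2\rho(s)/2}$ lies between $d/K$ and $Kd$. This gives the first estimate. For the second, divide by $|s-s_k|$ and let $s\to s_k$. $\square$

**Lemma 1.4.** *For $0<\alpha\le1$ and every integer $m\ge0$, there is a product of degree at most $m$ such that $e^{-\alpha t}b(t)\le Ke^{-\pi\sqrt{\alpha m}}$ for all $t\ge0$.*

**Proof.** Let $T=\pi\sqrt{\alpha m}-25$. If $T<1$, take $b=1$. Otherwise, Lemma 1.3 with $\rho(s)=2\pi^{-2}(T-\alpha|s|)_+$ gives a product with $b(t)\le Ke^{\alpha t-T}$ for $t\ge0$. It has at most $T^2/(\pi^2\alpha)+2T$ zeros in $[-1,\infty)$, and at most $2T$ zeros in each unit interval.

For $t>0$ we have $g(t)=2\sum_{k\text{ odd}}e^{-kt}/k$, whence $g(t+j)\le e^{-j}g(t)$. So the zeros below $-1$ contribute at most $2Tg(t)$ to $-\log b(t)$. Replacing them by a zero of multiplicity $\lceil2T\rceil$ at the origin does not increase $b$ on $[0,\infty)$. The new degree is at most
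$$\frac{T^2}{\pi^2\alpha}+5T\le\frac{(T+25)^2}{\pi^2\alpha}=m.\qquad\square$$

## 2 The upper bound

**Theorem 2.1.** *Under (1.3), $P$ is compact and $\lambda_n(P)\le Kg_0^{-1/2}\mu_n$ for all $n\ge1$.*

**Proof.** Compactness follows from the estimate, since $\mu_n\to0$. We may assume that $A$ is bounded and that $\varepsilon:=p_n>0$. Let $E=\operatorname{span}\{e_1,\dots,e_n\}$. Write $C^*C=\sum\sigma_r^2f_r\otimes f_r$ with orthonormal $f_r$, and let $\Lambda=\{r:\sigma_r>\varepsilon/4\}$. In the first two steps we assume $\alpha>0$.

**Step 1.** We eliminate $A$ by proving that
$$\|Pv\|^2\le2\pi\int_{\mathbb R}\|CP^{i\xi/\alpha}v\|^2\operatorname{sech}(\pi\xi)\,d\xi,\qquad v\in E.\tag{2.1}$$
Averages over imaginary powers are familiar from the theory of operator means [9]. Here the weight is adapted to the sector. Set
$$\Phi(\zeta)=(AP^{i\zeta}v,P^{1+i\bar\zeta}v),\qquad w(\zeta)=(1+\cosh\pi\zeta)^{-\alpha}.$$
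In the strip $|\operatorname{Im}\zeta|\le1/2$ we have $\operatorname{Re}\cosh\pi\zeta\ge0$. Hence $w$ is holomorphic there, decays exponentially, and satisfies $|\arg w|\le\pi\alpha/2$. The function $\Phi$ is entire and bounded in the strip.

We have $\Phi(\xi-i/2)=(Az,z)$ with $z=P^{1/2+i\xi}v$, so this number lies in the sector of half-angle $\theta$. Since $\theta+\pi\alpha/2=\pi/2$, the product $w\Phi$ has nonnegative real part on the line $\operatorname{Im}\zeta=-1/2$. Cauchy's theorem gives $\operatorname{Re}\int_{\mathbb R}w\Phi\,d\xi\ge0$.

For real $\xi$, equation (1.1) yields
$$\|CP^{i\xi}v\|^2=\|Pv\|^2+2\operatorname{Re}\Phi(\xi).$$
We integrate against $w$ and use $\frac12e^{-\pi\alpha|\xi|}\le w(\xi)\le2\operatorname{sech}(\pi\alpha\xi)$. After rescaling $\xi$, this is (2.1).

**Step 2.** Put $t_j=\alpha^{-1}\log(p_j/\varepsilon)\ge0$, and define $T_r:E\to X$ by
$$T_re_j=\sigma_rp_j^{-1}(e_j,f_r)\varphi_{t_j}.$$
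With $x=Pv$, inequality (2.1) reads $\|x\|^2\le2\pi\sum_r\|T_rx\|^2$. The indices outside $\Lambda$ contribute at most $2\pi(\varepsilon/4)^2\|v\|^2\le\|x\|^2/2$. Therefore
$$\|x\|^2\le4\pi\sum_{r\in\Lambda}\|T_rx\|^2,\qquad x\in E.$$

For $r\in\Lambda$, let $b_r$ be a product of degree $m_r$ with distinct zeros. Let $\Pi_r$ be the orthogonal projection onto the span of the corresponding functions $\varphi_s$. The common kernel of the operators $\Pi_rT_r$ has dimension at least $n-\sum m_r$. Summing the last inequality over an orthonormal basis of this kernel gives
$$n-\sum_{r\in\Lambda}m_r\le4\pi\sum_{r\in\Lambda}\|(I-\Pi_r)T_r\|_{H.S.}^2.$$
By (1.8), this means
$$n\le\sum_{r\in\Lambda}\Big(m_r+\frac{4\pi\sigma_r^2}{\varepsilon^2}\sum_{j\le n}|(e_j,f_r)|^2e^{-2\alpha t_j}b_r(t_j)^2\Big).\tag{2.2}$$
By continuity, (2.2) also holds for products with multiple zeros.

**Step 3.** By Lemma 1.4, there is an absolute constant $K_1\ge2$ such that, for all integers $m_r\ge0$,
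$$n\le\sum_{r\in\Lambda}\Big(m_r+K_1\frac{\sigma_r^2}{\varepsilon^2}e^{-2\pi\sqrt{\alpha m_r}}\Big).\tag{2.3}$$
This is also true for $\alpha=0$, because (1.6) gives $n\varepsilon^2\le n\varepsilon^2/16+\sum_\Lambda\sigma_r^2$.

Let $M=(2K_1)^{1/2}e^{3\pi}$. For $r\in\Lambda$, let $k_r$ be the number of indices $k$ with $M\sigma_r\ell_\alpha(k)\ge\varepsilon$. Since $M\ell_\alpha(1)\ge4$, we have $k_r\ge1$. Write $k=k_r$ and choose
$$d=\lceil k/\sqrt{1+\alpha k}\,\rceil,\qquad m_r=k-d\ge0.$$
The inequality $M\sigma_r\ell_\alpha(k+1)<\varepsilon$ gives
$$\sigma_r^2/\varepsilon^2\le2M^{-2}d\,e^{2\pi\sqrt{\alpha(k+1)}}.$$
Also,
$$\sqrt{\alpha(k+1)}-\sqrt{\alpha m_r}\le(d+1)\sqrt{\alpha/k}\le3.$$
So the $r$-th term of (2.3) is at most $m_r+d=k_r$, and $n\le\sum k_r$. Thus at least $n$ of the products $\sigma_r\ell_\alpha(k)$ are greater than or equal to $\varepsilon/M$. This means that $\varepsilon\le M\mu_n$. $\square$

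**Remark 2.2.** Suppose that $\alpha>0$, that $C$ has rank one, and that $A-\omega I\in\mathcal A_\alpha$ with $\omega>0$. Step 1, applied to $A-\omega I$, gives (2.1) with $2\omega\|P^{1/2}v\|^2$ on the left. Repeat Step 2 with $x=P^{1/2}v$, and use Lemma 1.4 with $\alpha/2$ and $m=n-1$. The result is
$$\lambda_n(P)\le K\omega^{-1}\|C\|^2e^{-\pi\sqrt{2\alpha n}}.$$
The next section shows that the factor $\sqrt2$ in the exponent is lost when there is no gap.

## 3 The lower bound

We first estimate the eigenvalues of an auxiliary operator in $X$.

**Lemma 3.1.** *There is an absolute constant $K_0$ such that, for $0<\alpha\le1$, $n\ge1$ and $L_n:=\pi\sqrt{n/\alpha}+K_0/\alpha$,*
$$\lambda_n\Big(\int_{-L_n}^{L_n}e^{-\alpha|s|}\varphi_s\otimes\varphi_s\,ds\Big)\ge K^{-1}e^{-\pi\sqrt{\alpha n}}.$$

**Proof.** Let $L\ge1$, $\rho(s)=\alpha\pi^{-2}(L-|s|)_+$ and $R=\int\rho=\alpha L^2/\pi^2$.

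**Step 1.** Let $s_k$ be the points of $S_\tau$ at which $\rho_k:=\rho(s_k)>2$. Let $G$ be the Gram matrix of the $\varphi_{s_k}$, and $\Pi_\tau$ the orthogonal projection onto their span. Discarding the other points of $S_\tau$ only increases the $\delta_k$, so the bound of Lemma 1.3 still holds.

If $m$ is the least of the $\rho_k$ in some unit interval, that interval contains at most $m+2$ points. So the sum of $1/\rho_k$ over it is at most $2$. Hence $\sum_kG_{jk}/\rho_k\le K$ for every $j$. By (1.8), the Schur test and Lemma 1.3,
$$(G^{-1}x,x)\le\sum_{j,k}G_{jk}\frac{|x_j||x_k|}{\delta_j\delta_k}\le K\sum_j\frac{\rho_j}{\delta_j^2}|x_j|^2\le K\sum_jw_j|x_j|^2,\qquad w_j:=\frac{e^{\pi^2\rho_j}}{\rho_j}.$$
With $W=\operatorname{diag}(w_j)$, this says that $W^{1/2}GW^{1/2}\ge K^{-1}I$. Equivalently,
$$\Pi_\tau\le K\sum_kw_k\,\varphi_{s_k}\otimes\varphi_{s_k}.$$

**Step 2.** We average in $\tau$, using the identity $\int_0^1\sum_{s\in S_\tau}f(s)\,d\tau=\int f\rho\,ds$. The operator $Y=\int_0^1\Pi_\tau\,d\tau$ satisfies
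$$0\le Y\le I,\qquad\operatorname{tr}Y=\int_{\{\rho>2\}}\rho\ge R-4L,\qquad Y\le KQ,\quad Q:=\int_{-L}^Le^{\pi^2\rho(s)}\varphi_s\otimes\varphi_s\,ds.$$

Fix one value of $\tau$, and let $\Pi$ be the orthogonal projection onto the span of all $\varphi_s$ with $s\in S_\tau$. Its rank is at most $R+1$. By (1.8) and Lemma 1.3,
$$\operatorname{tr}\,(I-\Pi)Q=\int_{-L}^Le^{\pi^2\rho}\,b^2\,ds\le KL.$$
Hence $\operatorname{tr}\Pi Y\Pi\ge R-KL$. If $\Pi Y\Pi$ has $\nu$ eigenvalues greater than $1/2$, its trace is at most $(\nu+R+1)/2$. Therefore $\nu\ge R-K_2L$, with $K_2$ absolute.

Take $K_0=\pi^2K_2$ and $L=L_n$. Then $R-K_2L=\alpha\pi^{-2}L(L-K_0/\alpha)\ge n$. So $\lambda_n(Y)\ge1/2$ and $\lambda_n(Q)\ge1/K$. The operator in the statement is $e^{-\alpha L_n}Q$, which proves the lemma. $\square$

We now define the extremal system, for $0<\alpha\le1$. Let $\beta:(0,\infty)\to[0,1]$ be nonincreasing and square integrable. Put $c(s)=e^{\alpha s/2}$ for $s\le0$ and $c(s)=\beta(s)$ for $s>0$. In $L^2(\mathbb R;\mathbb C^2)$, set
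$$(Ay)(s)=e^{\alpha s}\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}y(s),\qquad Cy=\alpha\int_{\mathbb R}c(s)y_1(s)\,ds.\tag{3.1}$$
The operator $A$ is normal and belongs to $\mathcal A_\alpha$. Also, $\|C\|^2=\alpha+\alpha^2\|\beta\|_{L^2}^2$.

**Lemma 3.2.** *For the system (3.1) with $\Gamma=I$,*
$$\lambda_n(P)\ge K^{-1}\alpha\,\beta(L_n)\,e^{-\pi\sqrt{\alpha n}},\qquad n\ge1.$$

**Proof. Step 1.** We bound the amount by which a control can reduce the output. Let $h(\zeta)=(\zeta/(1+\zeta))^{1/2}$ for $\operatorname{Re}\zeta\ge0$. We claim that, for compactly supported $y_0$,
$$\int_0^\infty|Ce^{-tA}h(A)y_0|^2dt\le(1+\pi)(Py_0,y_0).\tag{3.2}$$

Let $\operatorname{Re}\zeta>0$ and $|\operatorname{Im}\zeta|=e^{\alpha s_0}$. Then
$$|\zeta+e^{\alpha s\pm i\theta}|^2\ge2e^{\alpha(s+s_0)}\Big(\cosh\alpha(s-s_0)-\cos\frac{\pi\alpha}2\Big)\ge\alpha^2e^{\alpha(s+s_0)}\big(1+(s-s_0)^2\big).$$
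Since $c(s)^2\le e^{\alpha s}$, it follows that $\|C(\zeta+A)^{-1}\|^2\le\pi/|\operatorname{Im}\zeta|$.

Let $u$ be the optimal control, $z=Cy$ its output, and $z_0(t)=Ce^{-tA}y_0$. Their Laplace transforms satisfy $\hat z=\hat z_0+C(\zeta+A)^{-1}\hat u$. On the imaginary axis, $|h(\zeta)|^2\le\min(1,|\zeta|)$. Hence, almost everywhere on that axis,
$$|h\hat z_0|^2\le(1+\pi)\big(|\hat z|^2+\|\hat u\|^2\big).$$

For $\operatorname{Re}\lambda>0$, the function $1/(\zeta+\lambda)$ is the reproducing kernel at $\bar\lambda$ of the Hardy space $H^2$ of the right half-plane. The orthogonal projection of $L^2(i\mathbb R)$ onto $H^2$ therefore sends $\overline{h(\zeta)}/(\zeta+\lambda)$ to $h(\lambda)/(\zeta+\lambda)$. By superposition, it sends $\bar h\hat z_0$ to the transform of $Ce^{-tA}h(A)y_0$. Plancherel's theorem and Lemma 1.1 now give (3.2).

**Step 2.** Put $\chi_s(t)=e^{\alpha s/2}\operatorname{Re}\exp(-te^{\alpha s+i\theta})$. With $q=\alpha(s-s')$, direct integration and (1.7) give
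$$4\int_0^\infty\chi_s\chi_{s'}\,dt=\cos\theta\operatorname{sech}\frac q2+\operatorname{Re}\operatorname{sech}\Big(\frac q2+i\theta\Big)=\int_{\mathbb R}e^{iq\xi}\,\frac{\cos\theta+\cosh2\theta\xi}{\cosh\pi\xi}\,d\xi.$$
Since $2\theta+\pi\alpha=\pi$, we have $\cosh\pi\xi\le2\cosh(2\theta\xi)\cosh(\pi\alpha\xi)$. Hence, for compactly supported $f\in L^2(\mathbb R)$,
$$\Big\|\int f(s)\chi_s\,ds\Big\|_{L^2(0,\infty)}^2\ge\frac1{8\alpha}\Big\|\int f(s)\varphi_s\,ds\Big\|_X^2.\tag{3.3}$$

**Step 3.** Let $J$ be a bounded interval and $x\in L^2(J)$. Put $m(s)=\min(1,e^{\alpha s})$ and $y_0=h(A)^{-1}(m^{1/2}x,0)$. Since $|h(\lambda)|^{-2}\le1+1/|\lambda|$, we have $\|y_0\|^2\le2\|x\|^2$. Moreover,
$$Ce^{-tA}h(A)y_0=\alpha\int_Jv(s)^{1/2}x(s)\chi_s(t)\,ds,\qquad v(s):=c(s)^2\min(1,e^{-\alpha s}).$$
By (3.2) and (3.3), $(Py_0,y_0)\ge K^{-1}\alpha\|Sx\|_X^2$, where $Sx=\int_Jv^{1/2}x\,\varphi_s\,ds$. The map $x\mapsto y_0$ is linear and injective, so the max–min formula gives
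$$\lambda_n(P)\ge K^{-1}\alpha\,\lambda_n(SS^*),\qquad SS^*=\int_Jv(s)\,\varphi_s\otimes\varphi_s\,ds.$$

We may assume that $\beta(L_n)>0$, and write $\beta(L_n)=e^{-\alpha d}$ with $d\ge0$. For $s\le L_n$,
$$v(s)\ge\min(e^{\alpha s},e^{-\alpha s-2\alpha d})=\beta(L_n)e^{-\alpha|s+d|}.$$
Take $J=[-L_n-d,L_n-d]$. Multiplication by $e^{id\xi}$ is unitary in $X$ and sends $\varphi_s$ to $\varphi_{s+d}$. Lemma 3.1 completes the proof. $\square$

**Theorem 3.3.** *Let $C\ne0$ be compact, $0\le\alpha\le1$, $n\ge1$ and $\Gamma=g_0I$. There is a bounded normal operator $A\in\mathcal A_\alpha$ such that*
$$\lambda_n(P)\ge K^{-1}g_0^{-1/2}\mu_n.$$

**Proof. Step 1.** Let $C$ have rank one. By (1.5) and unitary equivalence, it suffices to find one system with a scalar output for which $\lambda_n(P)\ge K^{-1}\|C\|\ell_\alpha(n)$.

If $\alpha n\ge1$, take (3.1) with $\beta=\mathbf 1_{(0,L_n]}$. Restrict it to the functions supported in $s\le L_n$. This subspace reduces $A$ and $C^*C$, the solution $P$ vanishes on its complement, and $A$ is bounded on it. We have $\|C\|^2=\alpha+\alpha^2L_n\le K\alpha\sqrt{\alpha n}$, so Lemma 3.2 gives
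$$\frac{\lambda_n(P)}{\|C\|}\ge K^{-1}\alpha^{1/2}(\alpha n)^{-1/4}e^{-\pi\sqrt{\alpha n}}\ge K^{-1}\ell_\alpha(n).$$

If $\alpha n<1$, use the system just constructed for the parameter $1/n$. This suffices, because $\mathcal A_{1/n}\subset\mathcal A_\alpha$ and $\ell_{1/n}(n)\ge e^{-\pi}\ell_\alpha(n)$.

**Step 2.** In the general case, choose integers $k_r\ge0$ with $\sum k_r=n$ such that $\sigma_r\ell_\alpha(k_r)\ge\mu_n$ whenever $k_r>0$. For these finitely many $r$, choose mutually orthogonal, closed, infinite-dimensional subspaces $H_r\ni f_r$.

On $H_r$, let $A$ be the operator given by Step 1 for the output $\sigma_r(\cdot,f_r)$ and the index $k_r$. Set $A=0$ on the orthogonal complement of these subspaces. The solution with right-hand side $\sum_{k_r>0}\sigma_r^2f_r\otimes f_r$ is the direct sum of the solutions on the $H_r$. It thus has at least $n$ eigenvalues greater than or equal to $\mu_n/K$. This right-hand side is dominated by $C^*C$, so monotonicity completes the proof. $\square$

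These operators are bounded on $H$. They therefore belong to $L(V,V')$ for every variational triplet $V\subset H\subset V'$, as required in [11].

Let $\|\cdot\|_p$ denote the Schatten (quasi-)norm. Let $M_p(\alpha)$ be the least constant such that $\|P\|_p\le M_p(\alpha)g_0^{-1/2}\|C\|_p$ whenever (1.3) holds.

**Corollary 3.4.** *If $p\ge2$, then $M_p(\alpha)=1$. If $0<p<2$, then $M_p(0)=\infty$ and*
$$K_p^{-1}\alpha^{1/2-1/p}\le M_p(\alpha)\le K_p\,\alpha^{1/2-1/p},\qquad0<\alpha\le1,$$
*where $K_p$ depends only on $p$.*

**Proof.** For $p\ge2$, (1.6) and Jensen's inequality give $\sum p_j^p\le\operatorname{tr}(C^*C)^{p/2}$. Lemma 1.2 and Fatou's lemma extend this to unbounded $A$. Equality holds for $A=0$.

For $p<2$ and $\alpha>0$, the upper bound follows from Theorem 2.1, because
$$\sum_n\mu_n^p=\|C\|_p^p\sum_k\ell_\alpha(k)^p\le\|C\|_p^p\int_0^\infty\ell_\alpha(x)^p\,dx=K_p\,\alpha^{p/2-1}\|C\|_p^p.$$
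For the lower bound, use $\|P\|_p\ge n^{1/p}\lambda_n(P)$ and Theorem 3.3 with $C$ of rank one. Take $n=\lceil1/\alpha\rceil$ if $\alpha>0$, and let $n\to\infty$ if $\alpha=0$. $\square$

## 4 The case of a fixed operator

The operator in Theorem 3.3 depends on $n$. We now determine, for a single output, how slowly the whole sequence of eigenvalues can decay.

**Theorem 4.1.** *Let $0\le\alpha\le1$ and let $C$ have rank one.*

*(i) Under (1.3), with $K_\alpha$ depending only on $\alpha$,*
$$\sum_{n\ge1}\frac{e^{2\pi\sqrt{\alpha n}}}{\sqrt{1+\alpha n}}\,\lambda_n(P)^2\le\frac{K_\alpha}{g_0}\|C\|^2.$$

*(ii) Let $\eta_n>0$ be nonincreasing, with $\sum\eta_n^2/\sqrt{1+\alpha n}<\infty$, and let $\Gamma=g_0I$. There are a normal operator $A\in\mathcal A_\alpha$ and $c_0>0$ such that*
$$\lambda_n(P)\ge c_0\,\eta_ne^{-\pi\sqrt{\alpha n}}\qquad\text{for all }n.$$

By (i), the series condition in (ii) is also necessary. For $\alpha=0$, part (ii) shows that no operator ideal smaller than the Hilbert–Schmidt class contains all solutions, even for one fixed $C$ of rank one.

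**Proof. Step 1.** We prove (i). By (1.5), Lemma 1.2 and Fatou's lemma, we may assume that $\|C\|=1$ and that $A$ is bounded. Put $c_j=|(e_j,f_1)|$. Then $\sum c_j^2\le1$, and $p_j\le c_j$ by (1.6). This settles the case $\alpha=0$.

Let $\alpha>0$. The terms with $n<9/\alpha^2$ or $\lambda_n(P)<e^{-4\sqrt n}$ have sum at most $K_\alpha$. Fix any other $n$. The numbers $q_j=1+\log(1/p_j)$ then satisfy $q_j\le5\sqrt n$ for $j\le n$.

In the notation of Section 2, apply Lemma 1.3 to
$$\rho(s)=\frac2{\pi^2}\log_+\frac{\sqrt n}{1+|\alpha s+\log\varepsilon|}.$$
It gives a product $b'$ of degree at most $1+\sqrt n/\alpha$ with $b'(t_j)\le Kq_j/\sqrt n$. Let $b''$ be the product of Lemma 1.4 for $m=\lfloor n-3\sqrt n/\alpha\rfloor$. Then $b'b''$ has degree at most $n-\sqrt n$, and $\sqrt n-\sqrt m\le1+3/\alpha$.

Inserting $b'b''$ in (2.2), we obtain
$$\frac{e^{2\pi\sqrt{\alpha n}}}{\sqrt n}\,p_n^2\le\frac{K_\alpha}{n^2}\sum_{j:\ q_j\le5\sqrt n}c_j^2q_j^2.$$
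We sum over $n$ and use $q_j^2\sum_{n\ge q_j^2/25}n^{-2}\le50$. This proves (i).

**Step 2.** We prove (ii) for $\alpha>0$. As before, it suffices to construct one system with a scalar output. Take (3.1) with $\beta=\eta_n/\eta_1$ on $(L_{n-1},L_n]$, where $L_0=0$. For $n\ge2$ we have $L_n-L_{n-1}\le\pi/\sqrt{\alpha n}$, so $\beta\in L^2$. Lemma 3.2 gives the claim.

**Step 3.** We prove (ii) for $\alpha=0$. In $\ell^2$, with its standard basis $e_j$, set
$$p_j=\eta_j+2^{-j},\qquad Pe_j=p_je_j,\qquad Cy=\sum p_jy_j,\qquad Be_k=\sum_{j\ne k}\frac{p_jp_k}{p_j-p_k}\,e_j.$$
The matrix $B$ is of the type found in the Calogero–Moser Lax pair [14]. It is skew-symmetric, and its columns lie in $\ell^2$ because $(p_j)$ is strictly decreasing and square summable.

Let $De_k=2^k(1+\|Be_k\|)e_k$. Then $\|BD^{-1}\|_{H.S.}^2\le1/3$. By the Kato–Rellich theorem [10], the closure $A$ of $iD+B$, defined first on finite sequences, is skew-adjoint. On basis vectors,
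$$(Ae_k,Pe_j)+(Pe_k,Ae_j)=(p_j-p_k)(Ae_k,e_j).$$
This equals $p_jp_k$ for $j\ne k$ and vanishes for $j=k$. Adding $(Pe_k,Pe_j)$ gives $(Ce_k,Ce_j)$ in both cases. So (1.1) holds on a core of $A$, and hence on $D(A)$. Finally, $\lambda_n(P)=p_n\ge\eta_n$. $\square$

## 5 An example

We return to the type of equation considered in [11]. Let $\Omega\subset\mathbb R^N$ be open, with $N\ge3$, and let $0\le\kappa\le H_N=(N-2)^2/4$. Consider
$$y_t-\Delta y-\frac{\kappa y}{|x|^2}=B_1w+u\ \text{ in }(0,\infty)\times\Omega,\qquad y=0\ \text{ on }(0,\infty)\times\partial\Omega,$$
with the observation $Cy=\int_\Omega ky\,dx$, where $k\in L^2(\Omega)$. Assume that $\|B_1\|<\gamma$. Then $g_0I\le\Gamma\le I$, with $g_0=1-\gamma^{-2}\|B_1\|^2$.

By Hardy's inequality, the Friedrichs realization $A$ of $-\Delta-\kappa|x|^{-2}$ belongs to $\mathcal A_1$. Theorem 2.1 gives
$$\lambda_n(P)\le Kg_0^{-1/2}\|k\|_{L^2}\,n^{-1/4}e^{-\pi\sqrt n}.\tag{5.1}$$
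The constant is the same for all domains, all dimensions and all $\kappa$, including the critical value.

If $\Omega$ is bounded and $\kappa<H_N$, then $A$ has a spectral gap. Remark 2.2 gives the faster rate $e^{-\pi\sqrt{2n}}$, with a constant depending on the gap.

Now let $\Omega=\mathbb R^N$. The radial functions reduce $A$. On them, the Hankel transform of order $\sqrt{H_N-\kappa}$ turns $A$ into multiplication by $\xi^2$ in $L^2(0,\infty)$ (see [3, 6]). The substitution $\xi^2=e^s$ gives the first component of (3.1) with $\alpha=1$. The second component is then decoupled and unobserved.

Every positive multiple of this operator is unitarily equivalent to it, by a translation in $s$. Since $\Gamma\le I$, the lower bounds of Sections 3 and 4 apply by monotonicity. Together with Theorem 4.1(i), they give two conclusions.

* For each $n$ there is a radial $k$ with $\|k\|_{L^2}=1$ and $\lambda_n(P)\ge K^{-1}n^{-1/4}e^{-\pi\sqrt n}$. Thus neither the exponent nor the power of $n$ in (5.1) can be improved.
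* Let $\delta\ge0$. There exist $k\in L^2(\mathbb R^N)$ and $c_0>0$ such that
$$\lambda_n(P)\ge c_0\,n^{-1/4}(\log(n+1))^{-\delta}e^{-\pi\sqrt n}\qquad\text{for all }n$$
if and only if $\delta>1/2$.
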